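\documentclass[leqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\vep}{\varepsilon}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\Hj}{\textup{(H$_j$)}}
\DeclareMathOperator{\dist}{dist}

\title[Critical orders for hidden regular variation]{Critical orders for hidden regular variation of heavy-tailed moving averages on polyhedral sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

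\begin{document}

\begin{abstract}
Let $X_k=\sum_{n\ge0}\psi_nZ_{k-n}$ have non-negative coefficients and i.i.d.\ non-negative regularly varying innovations with tail index $\alpha$. For finite order, a theorem of Resnick and Roy implies that a closed polyhedral event out of reach of $j$ large innovations has probability $O(P[Z_0>x]^{j+1})$ at scale $x$, with an explicit limit measure. We ask how far this extends to infinite order under their summability condition. For non-oscillating coefficients there is an explicit critical order $\kappa\in[1,\infty]$: the statement persists if $j+1<\kappa$, fails if $j+1>\kappa$, and the best tail exponent valid for all such events is $\alpha\min(j+1,\kappa)$. For ARMA processes with positive characteristic roots, the largest being $\rho_+$ and the smallest $\rho_-$, it persists exactly when $\rho_+^{j+1}<\rho_-^j$. For arbitrary roots the same condition on the moduli is sufficient, and for $j=1$ necessary, provided the model and the events have algebraic coefficients. An example shows that the restriction on the events cannot be dropped. For $\psi_n=(n+1)^{-\beta}$ and $j\alpha\ne\alpha\beta-1$ we also find exact asymptotics for $j$ consecutive increases above a high level.
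\end{abstract}

\maketitle

\section{Introduction}

This paper asks how many of the hidden regular variation properties of a finite moving average are inherited by a process
\[
X_k=\sum_{n=0}^\infty\psi_nZ_{k-n},\quad k\in\bbZ,
\]
of infinite order. The coefficients are non-negative, and the $Z_i$ are i.i.d.\ and non-negative with a tail $\Fb$ that is regularly varying with index $-\alpha$. At first order the length of the filter makes no difference: under a summability condition, one large innovation accounts for the extremes of $\bX=(X_k,k\in\bbZ)$. See \cite{DR,HS}.

Hidden regular variation \cite{Res} describes the events that one large innovation, or jump, cannot produce. An i.i.d.\ sequence has an infinite hierarchy of such properties \cite{LRR}, and Resnick and Roy \cite[Theorem 3.4]{RR} carried the hierarchy over to MA($m$) processes. After the cone of paths made by at most $j$ jumps is removed, what remains has probabilities of order $\Fb(x)^{j+1}$. For MA($\infty$) they proved only the first order result, and they identified the obstacle: the cones need not be closed.

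We show that this obstacle can change the tail index. We work with closed polyhedra, that is, events given by finitely many linear inequalities. For finite order, the theorem of Resnick and Roy covers every polyhedron disjoint from the cone, and in this form it makes sense whether or not the cone is closed. As an example, take the ARMA(2,1) coefficients $\psi_n=2^{-n}+8^{-n}$ and the event
\begin{equation}\label{example}
X_0\ge x,\qquad X_k\ge X_{k-1}/2\quad\text{for }k=1,\dots,j.
\end{equation}
The response to a jump is more than halved at each step. So a path made of jumps alone needs one at or before time $0$ and one at each of the times $1,\dots,j$. For every truncation of the filter the probability of \eqref{example} is accordingly of order $\Fb(x)^{j+1}$. For the process itself it is $x^{-3\alpha/2+o(1)}$, \emph{for every} $j\ge1$. The reason is that a jump of size $x^{3/2}$ at lag $\frac12\log_2x$ misses the event by only a bounded amount, which innovations of ordinary size can supply. Removing the closure of the cone would not reveal this, since the event meets that closure in the path $(2^{-k},k\in\bbZ)$.

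The closest later work that we know of treats linear images of finite-dimensional vectors \cite{DFK} and marked point processes \cite{DTW}. There the events are bounded away from a closed cone, and with i.i.d.\ input the indices are multiples of $\alpha$. Other indices arise by different mechanisms in multiplicative volatility models \cite{JD} and in branching clusters \cite{BLWZ}; the latter paper also shows that the precise separation condition matters. Ordinal patterns above a high level are studied at first order in \cite{OS}. We are not aware of an earlier critical order of the kind found here.

Section 2 fixes the terminology and collects standard tools. Section 3.1 gives an upper bound and a construction on which the later proofs rest. Section 3.2 computes the critical order when no finite linear combination of shifts of $\psi$ oscillates in sign. Section 3.3 treats ARMA processes with positive roots or algebraic coefficients, and shows that for complex roots the answer can depend on the arithmetic of the event. Section 3.4 identifies the regular variation that takes over from the hierarchy for increasing runs when $\psi_n=(n+1)^{-\beta}$.

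\section{Basics of hidden regular variation on polyhedra}

The letters $c$ and $C$ denote positive constants that may change from line to line. For the facts about polyhedra that we use, including Farkas' lemma, see \cite{Sch}.

\subsection{Cones, limit measures and polyhedra}
Let $\bbS=\R_+^{\bbZ}$ carry the product topology, with the metric of \cite{RR}. Throughout we keep the assumptions of that paper:
\begin{itemize}
\item[(A1)] $\psi_0>0$;
\item[(A2)] $\sum_n\psi_n^\delta<\infty$ for some $0<\delta<\alpha\wedge1$.
\end{itemize}
Put $\psi_n=0$ for $n<0$. The response to a unit jump at lag $n\in\bbZ$ is $\bu_n=(\psi_{n+k},k\in\bbZ)$, so that $\bX=\sum_nZ_{-n}\bu_n$. The sequence $\bX^{(n)}=\bX-Z_{-n}\bu_n$ is independent of $Z_{-n}$ and tends to $\bX$ in probability as $n\to\infty$.

Let $\bbK_j$ be the set of non-negative combinations of at most $j$ of the $\bu_n$. This is the cone $\mathbf{T}^\infty(\mathbb{C}_{\le j})$ of \cite{RR}. With $\nu_\alpha(z,\infty)=z^{-\alpha}$, define
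\[
\nu^{(j)}(\cdot)=\sum_{I\subset\bbZ,\ |I|=j+1}\nu_\alpha^{\otimes I}\Big\{z\in(0,\infty)^I:\sum_{n\in I}z_n\bu_n\in\cdot\Big\}.
\]
A \emph{form} is a real linear function of finitely many coordinates. A \emph{polyhedron} is a subset of $\bbS$ given by finitely many inequalities $\ell(\by)\ge b$, where $\ell$ is a form and $b\in\R$. It is \emph{algebraic} if the coefficients and the numbers $b$ can be chosen algebraic. We write $\cA_j$ for the class of polyhedra disjoint from $\bbK_j$.

\begin{definition}
A polyhedron $A\in\cA_j$ has property \Hj\ if $\nu^{(j)}(A)<\infty$ and, for every Borel set $B\subset A$,
\begin{equation}\label{H}
\nu^{(j)}(B^\circ)\le\liminf_{x\to\infty}\frac{P[\bX/x\in B]}{\Fb(x)^{j+1}}
\le\limsup_{x\to\infty}\frac{P[\bX/x\in B]}{\Fb(x)^{j+1}}\le\nu^{(j)}(\overline B).
\end{equation}
The exponent of $A$ is
\[
\iota(A)=\liminf_{x\to\infty}\frac{-\log P[\bX/x\in A]}{\log x}.
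\]
\end{definition}

Property \Hj\ implies $\iota(A)\ge(j+1)\alpha$. By (A2) and subadditivity or Minkowski's inequality, $EX_0^a<\infty$ for $0<a<\alpha$. Markov's inequality therefore always gives
\begin{equation}\label{trivial}
\iota(A)\ge\alpha,\qquad A\in\cA_j.
\end{equation}

For an MA($m$) process, the projection of $\bbK_j$ on finitely many coordinates is a finite union of polyhedral cones. Disjoint polyhedra are a positive distance apart, so each $A\in\cA_j$ is bounded away from $\bbK_j$ and has \Hj\ by \cite[Theorem 3.4]{RR}. General closed sets cannot be allowed even when $X_k=Z_k$: the set $\{y_0y_1\ge1\}$ misses $\bbK_1$ and has infinite $\nu^{(1)}$-measure.

\subsection{Regular variation estimates}
Potter's bounds \cite[Theorem 1.5.6]{BGT} and $\Fb\le1$ show that, for $\eta>0$ and $0<a<\alpha$,
\begin{equation}\label{potter}
\Fb(xy)\le C\Fb(x)\,y^{-\alpha}\max(y,1/y)^\eta,\qquad \Fb(y)\le Cy^{-a},\qquad x\ge1,\ y>0.
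\end{equation}
For $|I|=j+1$ and $\vep>0$, let $E_I$ be the event that $Z_{-n}>\vep x$ for all $n\in I$.

\begin{lemma}\label{finite}
(i) The first inequality in \eqref{H} holds for every Borel set $B\subset\bbS$.

(ii) Let $A$ be closed. Suppose that for each $\eta>0$ there are $\vep>0$ and finitely many sets $I$ such that
\[
P\Big[\{\bX/x\in A\}\setminus\bigcup_IE_I\Big]\le\eta\Fb(x)^{j+1}\quad\text{for large }x.
\]
Then $P[\bX/x\in A]=O(\Fb(x)^{j+1})$, and \eqref{H} holds for all Borel sets $B\subset A$.
\end{lemma}

\begin{proof}
The sum $\sum_{n\notin I}Z_{-n}\bu_n$ is independent of $(Z_{-n},n\in I)$ and tends to zero on division by $x$. So we have weak convergence of finite measures,
\[
\frac{P[\bX/x\in\cdot\,,\,E_I]}{\Fb(x)^{j+1}}\to\nu_\alpha^{\otimes I}\Big\{z\in(\vep,\infty)^I:\sum_{n\in I}z_n\bu_n\in\cdot\Big\}.
\]
The portmanteau theorem gives (ii). For (i), note that $P[E_I\cap E_{I'}]=O(\Fb(x)^{j+2})$ when $I\ne I'$. Add the lower bounds for $B^\circ$ over a finite family, then enlarge the family and let $\vep\downarrow0$.
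\end{proof}

\subsection{Exponential sums with algebraic coefficients}
For complex roots we need a consequence of the subspace theorem due to Evertse \cite[Theorem 2]{Ev}, restated in \cite[Theorem 8]{FH1}. Let $K$ be a number field, with absolute values $\|\cdot\|_v$ normalized for the product formula. Let $S$ be a finite set of places containing the infinite ones, and let $s\ge1$ and $\vep>0$. There is $c>0$ such that, for $v_0\in S$ and all algebraic integers $\xi_1,\dots,\xi_s\in K$ with no vanishing non-empty subsum,
\begin{equation}\label{evertse}
\|\xi_1+\dots+\xi_s\|_{v_0}\prod_{i\le s}\prod_{v\in S}\|\xi_i\|_v\ge cH^{-\vep}\max_i\|\xi_i\|_{v_0}.
\end{equation}
Here $H$ is the largest modulus of a conjugate of one of the $\xi_i$. The next lemma is a version of a bound stated by van der Poorten and Schlickewei and proved in \cite{FH2}.

\begin{lemma}\label{subspace}
For $\bn\in\{0,1,\dots\}^k$ put $|\bn|=n_1+\dots+n_k$. Let $G(\bn)$ be a finite sum of terms $a\prod_{i\le k}n_i^{e_i}\omega_i^{n_i}$, where the $e_i\ge0$ are integers, $a\ne0$ and the $\omega_i$ are algebraic, and $|\omega_i|\ge\rho>0$. If $0<r<\rho$, then $|G(\bn)|\ge cr^{|\bn|}$ whenever $G(\bn)\ne0$.
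\end{lemma}

\begin{proof}
Discard a maximal collection of terms with sum zero. The remaining terms have no vanishing subsum, and each has modulus at least $c\rho^{|\bn|}$. Multiply them by $Q^{1+|\bn|}$, where $Q$ is a common denominator of all the $a$ and $\omega_i$. Choose $K\subset\mathbb{C}$ and $S$ so that $Q$ and all the $a$ and $\omega_i$ are $S$-units.

Each term is now an algebraic integer, equal to an $S$-unit times a positive integer of size at most $(1+|\bn|)^C$. So the double product in \eqref{evertse} is at most $(1+|\bn|)^C$, and $H\le e^{C(1+|\bn|)}$. Apply \eqref{evertse} with small $\vep$ at the place where $\|\cdot\|_{v_0}$ is a power of the usual modulus.
\end{proof}

\section{Main results}

\subsection{Framework of the proofs}
Fix $j\ge1$ and a non-empty $A\in\cA_j$. By shift invariance we may assume that $A$ involves only the coordinates $0,\dots,D$, and regard it as a polyhedron in $\R^{D+1}$ with the maximum norm. Let $v_n=(\psi_n,\dots,\psi_{n+D})$ for $n\ge-D$. For a finite set $I$ of such indices, let $K_I$ be the convex cone generated by $(v_n,n\in I)$, with $K_\emptyset=\{0\}$. Then $A$ misses $K_I$ whenever $|I|\le j$. The first lemma turns a bound on how closely these cones approach $A$ into a bound on probabilities.

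\begin{lemma}\label{upper}
Let $w_n\in(0,1]$, $n\ge-D$, satisfy $\|v_n\|\le Cw_n$ and $\sum_nw_n^\vep<\infty$ for every $\vep>0$. Suppose that, for some $\theta>0$,
\begin{equation}\label{sep}
\dist(A,K_I)\ge c\prod_{n\in I}w_n^\theta\quad\text{whenever }|I|\le j.
\end{equation}
Then $\iota(A)\ge\alpha\min(j+1,1+1/\theta)$. If $j\theta<1$, then $A$ has \Hj.
\end{lemma}

\begin{proof}
Fix $\vep\in(0,1)$, and suppose that $z_n\ge0$ and $\sum_nz_nv_n\in A$. For $|I|\le j$, \eqref{sep} gives $\sum_{n\notin I}z_nw_n\ge c\prod_{m\in I}w_m^\theta$. As $\sum_nw_n^\vep<\infty$, some $n\notin I$ has $z_n>c_1w_n^{\vep-1}\prod_{m\in I}w_m^\theta$, where $c_1>0$ does not depend on $z$ or $I$. Starting from $I=\emptyset$ and adding one index at a time, we find distinct $n_0,\dots,n_j$ with
\begin{equation}\label{greedy}
z_{n_k}>a_k:=c_1w_{n_k}^{\vep-1}\prod_{i<k}w_{n_i}^\theta,\qquad k=0,\dots,j.
\end{equation}
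We apply this to $z_n=Z_{-n}/x$.

Let $0<\sigma<\min(j,1/\theta)$ and $\vep<1-\theta\sigma$. Put $r=\lceil\sigma\rceil\le j$ and write $1+\sigma=s_0+\dots+s_r$, with $s_k=1$ for $k<r$ and $0<s_r\le1$. For $0<a<\alpha$, \eqref{potter} gives $\Fb(xa_k)\le C(xa_k)^{-as_k}$. Hence
\[
P[\bX/x\in A]\le\sum_{n_0,\dots,n_r}\prod_{k\le r}\Fb(xa_k)\le Cx^{-a(1+\sigma)}\prod_{i\le r}\sum_nw_n^{ae_i},
\]
where $e_i=(1-\vep)s_i-\theta\sum_{k>i}s_k$. We have $e_r>0$, and $e_i\ge1-\vep-\theta\sigma>0$ for $i<r$. So the sums converge, and the bound on $\iota(A)$ follows.

Now let $j\theta<1$ and $\vep<1-j\theta$. With $W=w_{n_0}\cdots w_{n_j}$,
\[
\prod_{k\le j}a_k^{-\alpha}\le CW^{\alpha(1-\vep-j\theta)},\qquad\prod_{k\le j}\max(a_k,1/a_k)\le CW^{-1-j\theta}.
\]
By \eqref{potter} with small $\eta$, there is $e>0$ such that $\prod_{k\le j}\Fb(xa_k)\le C\Fb(x)^{j+1}W^e$ for $x\ge1$. Since $W^e$ is summable, the tuples outside a large finite set contribute an arbitrarily small multiple of $\Fb(x)^{j+1}$. For each of the others, \eqref{greedy} implies an event $E_I$ with a small enough threshold. So Lemma \ref{finite}(ii) applies.

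Finally, if $z$ is supported on $j+1$ indices, then these must be $n_0,\dots,n_j$. Thus $\nu^{(j)}(A)\le\sum_{n_0,\dots,n_j}\prod_ka_k^{-\alpha}<\infty$.
\end{proof}

All our lower bounds come from the following generalization of \eqref{example}.

\begin{lemma}\label{lower}
Let $0=t_0<t_1<\dots<t_j$ be integers and $\ell_1,\dots,\ell_j$ forms. If $j=1$, we also allow $\ell_1$ to be a minimum of finitely many forms. Suppose that, for each $i$,
\begin{itemize}
\item[(a)] $\ell_i$ involves only coordinates $k\le t_i$;
\item[(b)] $\ell_i(\bu_n)<0$ for all $n\ge-t_{i-1}$;
\item[(c)] $\ell_i(\bu_{m_i})>0$ for some $m_i$.
\end{itemize}
Let $A=\{y_0\ge1,\ \min_i\ell_i(\by)\ge0\}$, let $G\subset A$ be the open set where both inequalities are strict, and put $g_n=\max_i|\ell_i(\bu_n)|$. Then $A\in\cA_j$ and
\begin{equation}\label{series}
\nu^{(j)}(G)\ge c\sum_{n\ge0}\psi_n^{(j+1)\alpha}g_n^{-j\alpha}>0,
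\end{equation}
so that $\iota(A)\le(j+1)\alpha$. If moreover $\lambda>1$ and $g_n\le\psi_n^\lambda$ for infinitely many $n\ge0$, then $\iota(A)\le\alpha\lambda/(\lambda-1)$.
\end{lemma}

\begin{proof}
By (a) and (b), $\ell_i(\bu_n)$ can be positive only for $n\in[-t_i,-t_{i-1})$. Suppose that $\sum_{n\in I}z_n\bu_n\in A$, with $I$ finite and all $z_n>0$. Since $y_0\ge1$, the set $I$ contains some $n\ge0$, and this term contributes negatively to every $\ell_i$. If the $\ell_i$ are forms, $I$ must then meet each of the $j$ disjoint intervals above. If $j=1$, (b) excludes $|I|=1$ directly. Hence $A\in\cA_j$.

In both cases the $\ell_i$ are superadditive and positively homogeneous. Choose $C_1,\dots,C_j$ in turn so that
\[
C_i\ell_i(\bu_{m_i})>2+2\sum_{k<i}C_k|\ell_i(\bu_{m_k})|,
\]
and note that $\ell_i(\bu_{m_k})=0$ for $k>i$. Let $n\ge0$ and $\psi_n>0$. If $1<\psi_nz_n<2$ and $C_i<\psi_nz_{m_i}/g_n<2C_i$ for all $i$, then $z_n\bu_n+\sum_iz_{m_i}\bu_{m_i}\in G$. Adding the masses of these boxes gives \eqref{series}. Lemma \ref{finite}(i) then gives $\iota(A)\le(j+1)\alpha$.

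In particular $P[\bX/x\in G]>0$ for large $x$, so $P[\min_i\ell_i(\bX)>\tau]>0$ for some $\tau>0$. Therefore $P[\min_i\ell_i(\bX^{(n)})>\tau]\ge c$ for large $n$. Let $g_n\le\psi_n^\lambda$, and intersect this event with the independent event
\[
\tfrac12\tau\psi_n^{-\lambda}<Z_{-n}\le\tau\psi_n^{-\lambda}.
\]
On the intersection, $\ell_i(\bX)\ge\tau-g_nZ_{-n}\ge0$ and $X_0\ge x_n:=\frac12\tau\psi_n^{1-\lambda}$. Along these $n$ we have $x_n\to\infty$ and
\[
P[\bX/x_n\in A]\ge\psi_n^{\alpha\lambda+o(1)}=x_n^{-\alpha\lambda/(\lambda-1)+o(1)}.\qedhere
\]
\end{proof}

\subsection{The critical order of the MA($\infty$) process with non-oscillating coefficients}
Call $\psi$ \emph{non-oscillating} if infinitely many $\psi_n$ are positive and, for every form $\ell$, the sequence $\ell(\bu_n)$ is eventually positive, eventually negative or eventually zero as $n\to\infty$. Since $\ell(\bu_n)\to0$ and its differences also come from a form, $|\ell(\bu_n)|$ is then eventually zero or eventually strictly decreasing. Define
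\[
\Lambda=\sup_\ell\limsup_{n\to\infty}\frac{\log|\ell(\bu_n)|}{\log\psi_n}\in[1,\infty],
\]
where the supremum is over the forms for which $\ell(\bu_n)$ is not eventually zero. Thus $\Lambda$ measures how nearly a finite filter can cancel the tail of $\psi$ without cancelling it altogether. The critical order is the conjugate exponent $\kappa\in[1,\infty]$, given by
\[
\frac1\kappa+\frac1\Lambda=1.
\]

\begin{theorem}\label{main}
Let $\psi$ be non-oscillating and satisfy (A1) and (A2). For every $j\ge1$,
\[
\inf_{A\in\cA_j}\iota(A)=\alpha\min(j+1,\kappa).
\]
Every $A\in\cA_j$ has \Hj\ if $j+1<\kappa$, and some $A\in\cA_j$ fails \Hj\ if $j+1>\kappa$.
\end{theorem}

\begin{remark}
Every non-zero form is, up to a shift, a combination of iterated differences. Let $r$ be the lowest order that occurs.

(i) For $\psi_n=(n+1)^{-\beta}$, with $\beta>1/(\alpha\wedge1)$, we get $\ell(\bu_n)\sim\pm cn^{-r}\psi_n$. So $\kappa=1$, and no level of the hierarchy improves on \eqref{trivial} for all of its polyhedra.

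(ii) For $\psi_n=\exp(-n^b)$, with $0<b<1$, we get $\ell(\bu_n)\sim\pm cn^{r(b-1)}\psi_n$. So $\kappa=\infty$ and the whole hierarchy survives. Yet no $\bbK_j$ with $j\ge1$ is closed, since $\bu_n/\psi_n$ tends to the constant sequence $\mathbf 1$.

(iii) Each value $1<\kappa<\infty$ is attained by $\psi_n=2^{-n}+2^{-\Lambda n}$.
\end{remark}

The proof needs one more lemma.

\begin{lemma}\label{nonosc}
Let $\psi$ be non-oscillating and $\Lambda<1+\theta<\infty$. Put $w_n=\psi_n$ if $0<\psi_n\le1$, and $w_n=1$ otherwise. Then every non-empty $A\in\cA_j$ satisfies the hypotheses of Lemma \ref{upper}.
\end{lemma}

\begin{proof}
For large $n$ we have $\|v_n\|=\psi_n=w_n$. Put $f_0(n)=\psi_n$ and $f_{r+1}(n)=f_r(n)-f_r(n+1)$. By induction each $f_r$ is eventually positive and strictly decreasing. Hence $nf_{r+1}(2n)\le f_r(n)$ for large $n$, and so $f_r(n)=O(n^{-r})$. Also $\psi_n^{1+\theta}\le f_r(n)$ for large $n$, by the definition of $\Lambda$. Thus $\psi$ decays faster than any power, and $\sum_nw_n^\vep<\infty$ for every $\vep>0$.

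We prove \eqref{sep} by induction on $j\ge0$, for all non-empty polyhedra $A=\{y\in\R^{D+1}:Ly\ge b\}$ that miss every $K_I$ with $|I|\le j$. For $j=0$ it says that $\dist(0,A)>0$, which is clear.

Let $j\ge1$. The cone $\{\zeta\ge0:\zeta\cdot b\ge0\}$ has finitely many generators $\zeta_r$. Put $a_r=L^\top\zeta_r$ and $b_r'=\zeta_r\cdot b$, so that $a_r\cdot y\ge b'_r\ge0$ on $A$. Choose $N$ so large that, for $n\ge N$, we have $\|v_n\|=w_n$, the sign of each $a_r\cdot v_n$ is constant, and $|a_r\cdot v_n|\ge w_n^{1+\theta}$ if that sign is not zero.

The ray through $v_N$ misses $A$, so Farkas' lemma gives $\zeta\ge0$ with $\zeta\cdot b>0\ge\zeta\cdot Lv_N$. Expanding $\zeta$ in the generators, we find an $r$ for which
\[
a_r\cdot v_N=0<b'_r\qquad\text{or}\qquad a_r\cdot v_N<0.
\]
Let $I\subset[N,\infty)$, $y=\sum_{n\in I}z_nv_n\in K_I$ and $y'\in A$. In the first case $a_r\cdot(y'-y)\ge b'_r$, which gives \eqref{sep}. In the second case
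\[
a_r\cdot(y'-y)\ge\sum_{n\in I}z_nw_n^{1+\theta}\ge\|y\|\prod_{n\in I}w_n^\theta.
\]
This suffices when $\|y\|\ge\frac12\dist(0,A)$, and otherwise $\|y'-y\|\ge\frac12\dist(0,A)$.

If instead $I$ contains some $n<N$, then
\[
\dist(A,K_I)=\dist(A-\R_+v_n,\,K_{I\setminus\{n\}}).
\]
The polyhedron $A-\R_+v_n$ misses every $K_{I'}$ with $|I'|\le j-1$. There are only finitely many $n\in[-D,N)$, so the induction hypothesis completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $\Lambda=\infty$, the lower bound on $\iota(A)$ is \eqref{trivial}. Otherwise apply Lemmas \ref{upper} and \ref{nonosc} and let $\theta\downarrow\Lambda-1$. This also gives \Hj\ when $j(\Lambda-1)<1$, that is, when $j+1<\kappa$.

For the reverse inequality, take a form $\ell$ such that $\phi_n=\ell(\bu_n)$ is not eventually zero. Choose its sign so that $\phi_n<0$ for large $n$. We may assume that some $\phi_n$ is positive. Otherwise we pass to the form with values $\phi_n-\frac12\phi_{n+1}$, which lie between $\phi_n$ and $\frac12\phi_n$ for large $n$ and are positive just before the first non-zero $\phi_n$.

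Take $N\ge1$ such that $\ell$ involves only coordinates $k\le N$, and $\phi_n<0$ for $n\ge N$. Put $t_i=2Ni$, and let $\ell_i$ be the shift of $\ell$ with $\ell_i(\bu_n)=\phi_{n+t_{i-1}+N}$. Then Lemma \ref{lower} applies, with $g_n\le|\phi_n|$ for large $n$. It gives $A\in\cA_j$ with $\iota(A)\le(j+1)\alpha$.

If $1<\lambda<\Lambda$, we can choose $\ell$ so that $|\phi_n|\le\psi_n^\lambda$ infinitely often, and then $\iota(A)\le\alpha\lambda/(\lambda-1)$. Let $\lambda\uparrow\Lambda$. Finally, a polyhedron with $\iota(A)<(j+1)\alpha$ cannot have \Hj.
\end{proof}

\subsection{Hidden regular variation of the ARMA process}
Suppose now that
\[
\sum_{n\ge0}\psi_nz^n=\frac{\Theta(z)}{\Phi(z)},\qquad\Phi(z)=\prod_{i=1}^p(1-\omega_iz),\qquad p\ge1,\quad 0<|\omega_i|<1,
\]
where $\Theta$ and $\Phi$ are coprime real polynomials. We call the $\omega_i$ the characteristic roots. Let $\rho_+=\max_i|\omega_i|$ and $\rho_-=\min_i|\omega_i|$, and put
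\[
\Lambda=\frac{\log\rho_-}{\log\rho_+},\qquad\kappa=\frac{\log\rho_-}{\log(\rho_-/\rho_+)},
\]
with $\kappa=\infty$ if $\rho_-=\rho_+$. Then $j+1<\kappa$ exactly when $\rho_+^{j+1}<\rho_-^j$. We consider two settings:
\begin{itemize}
\item[(B1)] all the $\omega_i$ are positive, and every polyhedron is called admissible;
\item[(B2)] $\Phi$ and $\Theta$ have algebraic coefficients, and the algebraic polyhedra are called admissible.
\end{itemize}

\begin{theorem}\label{arma}
Let $\psi_n\ge0$ and $\psi_0>0$, assume (B1) or (B2), and let $j\ge1$.

(i) Every admissible $A\in\cA_j$ has $\iota(A)\ge\alpha\min(j+1,\kappa)$, and has \Hj\ if $\rho_+^{j+1}<\rho_-^j$.

(ii) Suppose that $j=1$, or that $\rho_-$ is itself a characteristic root, as it is under (B1). Then some admissible $A\in\cA_j$ has $\iota(A)=\alpha\min(j+1,\kappa)$. If $\rho_+^{j+1}\ge\rho_-^j$, this $A$ also satisfies $P[\bX/x\in A]/\Fb(x)^{j+1}\to\infty$.
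\end{theorem}

\begin{proof}
(i) By partial fractions there is $N\ge0$ such that, for $n\ge N$, $\psi_n$ is a finite sum of terms $an^e\omega_i^n$, in which every root occurs. Under (B1), each $\ell(\bu_n)$ is therefore eventually zero or asymptotic to $\pm cn^e\omega_i^n$ for some $e$ and $i$, and $\log\psi_n\sim n\log\rho_+$. So $\psi$ is non-oscillating and the supremum in Section 3.2 is at most $\log\rho_-/\log\rho_+$. It equals this value, by \eqref{U} below. Theorem \ref{main} now applies.

Under (B2), write $A=\{y\in\R^{D+1}:Ly\ge b\}$ with algebraic entries, and let $|I|\le j$. By Farkas' lemma the polyhedron
\[
\{\zeta\ge0:\ \zeta\cdot b=1,\ \ \zeta\cdot Lv_n\le0\text{ for }n\in I\}
\]
is non-empty. It contains no line, so it has a vertex $\zeta$. For $y'\in A$ and $y\in K_I$ we have $\zeta\cdot L(y'-y)\ge1$, whence $\dist(A,K_I)\ge c/\|\zeta\|$.

The vertex solves a non-singular square system made up of $\zeta\cdot b=1$, some equations setting a coordinate of $\zeta$ to zero, and the equations $\zeta\cdot Lv_n=0$ for $n$ in some $I'\subset I$. If $\Delta$ is the determinant of this system, Cramer's rule gives
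\[
\|\zeta\|\le C|\Delta|^{-1}\prod_{n\in I'}\|v_n\|.
\]
There are finitely many choices for the coordinates set to zero, for $|I'|$, and for the members of $I'$ below $N$. Once these are fixed, multilinearity shows that $\Delta$ is a sum of the kind in Lemma \ref{subspace} in the remaining members of $I'$, with $\rho=\rho_-$.

Take $0<r_-<\rho_-$ and $\rho_+<r_+<1$. Then $|\Delta|\ge c\prod_{n\in I'}r_-^n$ and $\|v_n\|\le Cr_+^n$. So \eqref{sep} holds with $w_n=r_+^{n+D}$ and $1+\theta=\log r_-/\log r_+$. Apply Lemma \ref{upper} and let $r_\pm\to\rho_\pm$.

(ii) Let $q=\deg\Theta$ and $t_i=i(q+1)$. For a root $\omega$, write $\Phi(z)=\sum_l\Phi_lz^l$ and $\Phi(z)/(1-\omega z)=\sum_lf_lz^l$, and define
\[
V_i(\by)=\sum_l\Phi_ly_{t_i-l},\qquad U_{i,\omega}(\by)=\frac{\omega^{1-t_i}}{\Theta(1/\omega)}\sum_lf_ly_{t_i-1-l}.
\]
The coefficient of $z^m$ in $\Theta(z)$ vanishes for $m>q$. In $\Theta(z)/(1-\omega z)$ it equals $\Theta(1/\omega)\omega^m$ for $m\ge q$. Hence
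\begin{equation}\label{U}
\begin{aligned}
V_i(\bu_n)&=0,&U_{i,\omega}(\bu_n)&=\omega^n&&\text{for }n\ge-t_{i-1},\\
V_i(\bu_n)&=\psi_0,&U_{i,\omega}(\bu_n)&=0&&\text{for }n=-t_i.
\end{aligned}
\end{equation}
If $\rho_-$ is a root, put $\ell_i=V_i-U_{i,\rho_-}$. If not, then $j=1$, and we choose a root with $|\omega|=\rho_-$ and put
\[
\ell_1=V_1-\max(|\operatorname{Re}U_{1,\omega}|,|\operatorname{Im}U_{1,\omega}|),
\]
a minimum of four forms. In both cases Lemma \ref{lower} applies with $g_n\le\rho_-^n$ for $n\ge0$, and its polyhedron $A$ is admissible.

We have $\psi_n\ge c\rho_+^n$ infinitely often. Otherwise $|\Theta(z)/\Phi(z)|=o(1/(1-\rho_+|z|))$ as $|z|\uparrow1/\rho_+$, although there is a pole on that circle. So $g_n\le\psi_n^\lambda$ infinitely often whenever $1<\lambda<\Lambda$, and Lemma \ref{lower} gives $\iota(A)\le\alpha\min(j+1,\kappa)$. If $\rho_+^{j+1}\ge\rho_-^j$, the series in \eqref{series} diverges, and Lemma \ref{finite}(i) gives the last assertion.
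\end{proof}

\begin{remark}
In \eqref{example} we have $\Lambda=3$ and $\kappa=3/2$. Lemma \ref{lower} applies with $t_i=i$, $\ell_i(\by)=y_i-y_{i-1}/2$ and $g_n=\frac38\,8^{-n}\le\psi_n^3$ for all $n\ge0$. The ratios $x_{n+1}/x_n$ in its proof are bounded, and the probability decreases in $x$. So the probability is $x^{-3\alpha/2+o(1)}$ as $x\to\infty$, as stated in the introduction.
\end{remark}

The restriction to algebraic events in (B2) is necessary. The example below uses the link between near-zeros of a linear recurrence and Diophantine approximation that is familiar from the positivity problem \cite{OW}.

\begin{theorem}\label{liouville}
Let $\psi_n=2^{-n}(2+\cos n\chi)$ for $n\ge0$, where $e^{\mathrm i\chi}=(3+4\mathrm i)/5$. For every $j\ge1$, all algebraic $A\in\cA_j$ have \Hj, but some $A\in\cA_j$ has $\iota(A)=\alpha$.
\end{theorem}

\begin{proof}
The model has rational coefficients, and its characteristic roots are $1/2$, $\omega=e^{\mathrm i\chi}/2$ and $\bar\omega$. So $\kappa=\infty$, and the first assertion follows from Theorem \ref{arma}(i).

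The number $e^{\mathrm i\chi}$ is not an algebraic integer, so it is not a root of unity and its powers are dense in the circle. By Baire's theorem, the $\varphi\in\R$ with $1-\cos(n\chi-\varphi)<e^{-n^2}$ for infinitely many $n\ge0$ form a dense $G_\delta$ set. Choose one outside the countable set $\chi\bbZ+2\pi\bbZ$, and put
\[
\ell_i=V_i-U_{i,1/2}+\operatorname{Re}(e^{-\mathrm i\varphi}U_{i,\omega}).
\]
By \eqref{U}, $\ell_i(\bu_{-t_i})>0$ and
\[
\ell_i(\bu_n)=-2^{-n}\big(1-\cos(n\chi-\varphi)\big)<0\quad\text{for }n\ge-t_{i-1}.
\]
So Lemma \ref{lower} applies with every $\lambda>1$. Together with \eqref{trivial} it gives $\iota(A)=\alpha$.
\end{proof}

\subsection{Regular variation of increasing runs for power-law coefficients}
We finish with an example where the limit that replaces $\nu^{(j)}$ can be found exactly. Let
\[
R_j=\{\by:1\le y_0\le y_1\le\dots\le y_j\},\qquad M=\min_{1\le k\le j}(X_k-X_{k-1}).
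\]

\begin{theorem}\label{runs}
Let $\psi_n=(n+1)^{-\beta}$ with $\beta>1/(\alpha\wedge1)$, put $\gamma=\alpha\beta-1$, and let $j\ge1$. Then $R_j\in\cA_j$.

(i) If $j\alpha<\gamma$, then $P[\bX/x\in R_j]\sim\nu^{(j)}(R_j)\Fb(x)^{j+1}$, and $0<\nu^{(j)}(R_j)<\infty$.

(ii) If $j\alpha>\gamma$, then $0<E[M_+^\gamma]<\infty$ and
\[
P[\bX/x\in R_j]\sim\frac{\alpha E[M_+^\gamma]}{\gamma(\alpha+\gamma)\beta^\gamma}\;x\Fb(x^{1+\beta}),
\]
which is regularly varying with index $-(\alpha+\gamma)$. Conditionally on this event, $\bX/x$ converges in law in $\bbS$ to $\xi\mathbf 1$, where $P[\xi>y]=y^{-\alpha-\gamma}$ for $y\ge1$.
\end{theorem}

\begin{remark}
In (ii) the index no longer depends on $j$. The limit law sits on the positive constant sequences, which lie in the closure of $\bbK_1$ but in none of the $\bbK_j$. Unlike $\nu^{(j)}$, the constant involves the whole distribution of the innovations.
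\end{remark}

\begin{proof}
Lemma \ref{lower} applies with $t_i=i$ and $\ell_i(\by)=y_i-y_{i-1}$. It shows that $R_j\in\cA_j$, that $\nu^{(j)}(R_j)>0$ and that $P[M>0]>0$. Write $\mathcal E=\{\bX/x\in R_j\}=\{X_0\ge x,\ M\ge0\}$.

Fix $\tau\in(0,1/2)$ and an integer $K>(j+1)\alpha/\delta$, with $\delta$ as in (A2). Call $n\ge0$ \emph{large} if $\psi_nZ_{-n}>\tau x/K$, and let $S$ be the sum of the other terms of $X_0$. Then $KS/(\tau x)$ is a sum of independent variables with values in $[0,1]$. Since $y\le y^\delta$ on $[0,1]$, its mean $m$ is $O(x^{-\delta})$. By Chernoff's inequality,
\[
P[S>\tau x]\le(em/K)^K=O(x^{-K\delta}),
\]
which is negligible in both cases. Outside $\{S>\tau x\}$, the event $\mathcal E$ requires a large index.

For $1\le k\le j$,
\[
X_k-X_{k-1}=Z_k-\sum_{n\ge1-k}(\psi_{n+k-1}-\psi_{n+k})Z_{-n}.
\]
The coefficients in the sum are positive, and are at least $c\psi_n/(n+1)$ for $n\ge0$. So if $n$ is large and $M\ge0$, each of $Z_1,\dots,Z_j$ exceeds $cx/(n+1)$. With constants depending on $\tau$, this gives
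\begin{equation}\label{largebound}
P[n\text{ is large},\ M\ge0]\le\Fb\big(cx(n+1)^\beta\big)\,\Fb\big(cx/(n+1)\big)^j.
\end{equation}

(i) By \eqref{potter}, for any $\eta>0$ the right side of \eqref{largebound} is at most
\[
C\Fb(x)^{j+1}(n+1)^{j\alpha-\gamma-1+\eta}.
\]
This is summable for small $\eta$. For each fixed $n$, the event in \eqref{largebound} implies $E_I$ with $I=\{n,-1,\dots,-j\}$ and small $\vep$. So Lemma \ref{finite}(ii) applies.

By the proof of Lemma \ref{lower}, only these sets $I$ contribute to $\nu^{(j)}(R_j)$. For each of them the equations $y_0=1$ and $y_k=y_{k-1}$ define hyperplanes in $z$, which are null. Thus $\nu^{(j)}(R_j)=\nu^{(j)}(R_j^\circ)$. This is finite because $P[\mathcal E]=O(\Fb(x)^{j+1})$, and (i) follows.

(ii) Since $M\le\min(Z_1,\dots,Z_j)$, we have $E[M_+^\gamma]<\infty$. Put $h(x)=x\Fb(x^{1+\beta})$ and $s_n=(n+1)/x$. Choose $\gamma<\mu<j\alpha$ and $0<\eta<\min(\gamma,\mu-\gamma)$. For each $a>0$, \eqref{potter} gives
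\begin{equation}\label{dom}
P[\psi_nZ_{-n}>ax]\le C\,\frac{h(x)}{x}\,s_n^{-1-\gamma}\max(s_n,1/s_n)^\eta.
\end{equation}
Also $\Fb(c/s_n)^j\le Cs_n^\mu$. Summing \eqref{largebound}, we obtain for $0<\vep<1$
\begin{equation}\label{early}
P[M\ge0,\text{ some }n\text{ with }s_n\le\vep\text{ is large}]\le C\vep^{\mu-\gamma-\eta}h(x),
\end{equation}
with $C$ independent of $\vep$. Let $N_a$ count the $n$ with $s_n>\vep$ and $\psi_nZ_{-n}>ax$. By \eqref{dom} and independence,
\begin{equation}\label{pairs}
E[N_a(N_a-1)]\le(EN_a)^2=O(h(x)^2)=o(h(x)).
\end{equation}

Now let $x\to\infty$ and $s_n\to s>0$. Then
\[
P[\psi_nZ_{-n}>ax]\sim a^{-\alpha}s^{-1-\gamma}h(x)/x.
\]
Given this event, $\psi_nZ_{-n}/x$ converges in law to a variable $Y$ with law $a^\alpha\nu_\alpha$ on $(a,\infty)$. Moreover $\bu_n/\psi_n\to\mathbf 1$ and $x(\psi_{n+k-1}-\psi_{n+k})/\psi_n\to\beta/s$ for each $k$. From $\bX=\bX^{(n)}+Z_{-n}\bu_n$ we see that, conditionally, $(\bX/x,M)$ converges in law to $(Y\mathbf 1,M-\beta Y/s)$, with $Y$ independent of $M$. The second component has no atom.

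Let $f:\bbS\to[0,1]$ be continuous. Write the sum over $n$ as an integral over $s$, with $n+1=\lceil sx\rceil$. Dominated convergence, justified by \eqref{dom}, gives
\[
\frac{E[f(\bX/x)N_a;\,M\ge0]}{h(x)}\to J(\vep,a),
\]
where
\[
J(\vep,a)=\int_\vep^\infty s^{-1-\gamma}\int_a^\infty f(y\mathbf 1)\,P[M\ge\beta y/s]\,\nu_\alpha(\ud y)\,\ud s.
\]
By \eqref{pairs} the limit is unchanged if $N_a$ is replaced by the indicator of $\{N_a\ge1\}$.

The event $\mathcal E$ contains $\{N_1\ge1,\ M\ge0\}$. Conversely, remove from $\mathcal E$ the events $\{S>\tau x\}$ and $\{N_{\tau/K}\ge2\}$ and the event in \eqref{early}. On what remains there is exactly one large index, and its term is at least $(1-\tau)x$, so $N_{1-2\tau}\ge1$. Hence all limit points of $E[f(\bX/x);\mathcal E]/h(x)$ lie between
\[
J(\vep,1)\qquad\text{and}\qquad J(\vep,1-2\tau)+C\vep^{\mu-\gamma-\eta}.
\]
By Fubini's theorem,
\[
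J(0,a)=\frac{E[M_+^\gamma]}{\gamma\beta^\gamma}\int_a^\infty f(y\mathbf 1)\,y^{-\gamma}\,\nu_\alpha(\ud y).
\]
Letting $\vep\downarrow0$ and then $\tau\downarrow0$ shows that the limit is $J(0,1)$. Taking $f=1$ gives the asymptotic formula, and general $f$ gives the conditional limit.
\end{proof}

\begin{remark}
Three cases are not settled here. Theorem \ref{main} does not decide \Hj\ when $j+1=\kappa$, although Theorem \ref{arma} does so for positive roots. We do not claim that Theorem \ref{arma}(i) is sharp when $j\ge2$ and $\rho_-$ is not a characteristic root. Theorem \ref{runs} leaves out $j\alpha=\gamma$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular variation}, Cambridge University Press, 1987.

\bibitem{BLWZ} J. Blanchet, R. J. A. Laeven, X. Wang and B. Zwart, \emph{Tail asymptotics of cluster sizes in multivariate heavy-tailed Hawkes processes}, arXiv:2503.01004.

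\bibitem{DFK} B. Das, V. Fasen-Hartmann and C. Kl\"uppelberg, \emph{Tail probabilities of random linear functions of regularly varying random vectors}, arXiv:1904.06824.

\bibitem{DR} R. A. Davis and S. I. Resnick, \emph{Limit theory for moving averages of random variables with regularly varying tail probabilities}, Ann. Probab. \textbf{13} (1985), 179--195.

\bibitem{DTW} C. Dombry, C. Tillier and O. Wintenberger, \emph{Hidden regular variation for point processes and the single/multiple large point heuristic}, arXiv:2102.06620.

\bibitem{Ev} J.-H. Evertse, \emph{On sums of $S$-units and linear recurrences}, Compositio Math. \textbf{53} (1984), 225--244.

\bibitem{FH1} C. Fuchs and S. Heintze, \emph{On the growth of linear recurrences in function fields}, arXiv:2006.11074.

\bibitem{FH2} C. Fuchs and S. Heintze, \emph{On the growth of multi-recurrences}, arXiv:2202.03298.

\bibitem{HS} H. Hult and G. Samorodnitsky, \emph{Tail probabilities for infinite series of regularly varying random vectors}, Bernoulli \textbf{14} (2008), 838--864.

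\bibitem{JD} A. Janssen and H. Drees, \emph{A stochastic volatility model with flexible extremal dependence structure}, Bernoulli \textbf{22} (2016), 1448--1490.

\bibitem{LRR} F. Lindskog, S. I. Resnick and J. Roy, \emph{Regularly varying measures on metric spaces: hidden regular variation and hidden jumps}, Probab. Surv. \textbf{11} (2014), 270--314.

\bibitem{OS} M. Oesting and A. Schnurr, \emph{Ordinal patterns in clusters of subsequent extremes of regularly varying time series}, arXiv:1902.01237.

\bibitem{OW} J. Ouaknine and J. Worrell, \emph{Positivity problems for low-order linear recurrence sequences}, Proc. 25th ACM-SIAM Symposium on Discrete Algorithms, 2014, 366--379.

\bibitem{Res} S. I. Resnick, \emph{Hidden regular variation, second order regular variation and asymptotic independence}, Extremes \textbf{5} (2002), 303--336.

\bibitem{RR} S. I. Resnick and J. Roy, \emph{Hidden regular variation of moving average processes with heavy-tailed innovations}, arXiv:1309.7909.

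\bibitem{Sch} A. Schrijver, \emph{Theory of linear and integer programming}, Wiley, 1986.

\end{thebibliography}
\end{document}
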